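# Online Shortest Paths with Few Adversarially Chosen Graphs: Tight Conditional Limits for Polynomial-Time Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online shortest path problem when an oblivious adversary uses at most $K$ distinct graphs on $n$ nodes and path losses lie in $[0,1]$. Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári asked how regret and computation trade off as $K$ grows.

Suppose first that each graph is disclosed only after it has been traversed. For every constant $C$, a polynomial-time learner earns a $\min\{1,C\log n/K\}$ fraction of the best policy's reward, up to a term sublinear in the number of rounds $T$. We show that this is optimal, assuming that the exponent of $h$-Clique is unbounded in $h$. Over polynomial horizons, every polynomial-time learner has regret $(1-O(\log n/K))T$ for infinitely many $n$. This holds even for independent draws from a known list of graphs, with a fixed loss function and a policy that never incurs loss. Under the same assumption, the efficient algorithm claimed by Abbasi-Yadkori et al. for this setting cannot exist. Under the randomized Exponential Time Hypothesis, we also show that the time needed to earn an $s/K$ fraction is $2^{\Theta(s)}$, up to polynomial factors, for $s\le K\le 2^{o(s)}$.

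When each graph is announced in advance, the best regret in polynomial time is $\sqrt{KT}$ up to factors polynomial in $n$, assuming that learning parity with noise is hard.

## 1 Introduction

A changing environment often has only a few modes. A network may have a short list of failure patterns, and an opponent may rotate among a few plans. It is natural to expect that few modes make learning computationally easy. We ask how few they must be.

We use the shortest path game of Abbasi-Yadkori et al. [1]:

1. An oblivious adversary fixes layered graphs $g_1,\dots,g_T$ on a common set of $n$ nodes, together with edge weights $c_1,\dots,c_T$. At most $K$ of the graphs are distinct.
2. In round $t$:
   - (a) The learner walks from the start node to the finish node of $g_t$. At each node it requests a successor and sees where it lands.
   - (b) It pays the weight of its path and is then shown $g_t$ and $c_t$.

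We call this the game with *hidden* graphs. In the game with *announced* graphs, $g_t$ is shown before the walk. In both, the learner is compared with the best fixed policy, that is, the best map from nodes to requests.

Exponential weights over all policies has regret $O(\sqrt{Tn\log n})$ for every $K$, so the difficulty is computational. Abbasi-Yadkori et al. reduce noisy parity to the case $K=\Theta(T)$. They also state an efficient algorithm for hidden graphs with regret of order $K\sqrt T$, and they leave the intermediate tradeoff open [1, Section 4.3]. This would place the onset of hardness between $K=\sqrt T$ and $K=T$. We show, under a standard assumption, that for hidden graphs it occurs at $K=\Theta(\log n)$. Beyond that point an efficient learner can be made to lose almost every round.

### 1.1 Related Work

The closest result is due to Liu, Wang and Jin [2]. They show that sublinear regret in a known Markov game is computationally hard when the opponent draws from a known, polynomial-size set of Markov policies. This already casts doubt on the efficiency claim in [1]. Planning in a mixture of MDPs is also NP-hard [3], and Chen et al. [4] give nearly tight time bounds for well-separated mixtures. A reduction with one environment per clause shows, under the Exponential Time Hypothesis, that exact planning needs time exponential in $K$. These results do not determine how much reward an efficient learner can keep as a function of $K$. Recent work on adversarial transitions [5, 6] concerns statistical rates.

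Tradeoffs between time and approximation ratio are known for independent set [7], with some slack in the exponent. A bound on the ratio is not enough here, because regret close to $T$ requires a comparator that almost always succeeds.

Our proofs use several known ideas. Marx [8] uses hashing to create a gap in the weight of satisfying assignments of depth-four monotone circuits; see also [9]. Fingerprinting is used for parameterized inapproximability in [10]. Our Lemma 9 is a version of these ideas with the parameters we need. Our union bounds resemble randomized sparsification of proof systems [11]. The algorithm combines local regret minimization [12, 13] with tracking the consistent environments, as in [1, 14].

### 1.2 Our Contributions

First, we determine what polynomial time can achieve with hidden graphs. If the exponent of $h$-Clique is unbounded, then a polynomial-time learner can be held to an $O(\log n/K)$ fraction of the rounds while one policy succeeds in all of them. An algorithm that ignores all but $O(\log n)$ of the graphs matches this fraction up to a constant factor.

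Next, we treat larger time budgets. Under the randomized Exponential Time Hypothesis, earning an $s/K$ fraction of the comparator's reward takes time $2^{\Theta(s)}$, for $s\le K\le2^{o(s)}$. The hard graphs have at most 17 nodes per layer and out-degree at most two.

Finally, for announced graphs, we show that the dependence $\sqrt{KT}$ obtained by learning each graph separately is optimal in polynomial time, assuming that noisy parity is hard.

**Organization:** Section 3 states the results for hidden graphs, which are proved in Appendices A and B. Section 4 treats announced graphs.

## 2 Notations

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The nodes lie in layers $0,\dots,L$. The first layer contains only the start node and the last only the finish node. A graph gives every node other than the finish at least one successor in the next layer. Requesting $a$ at $v$ leads to $g(v,a)=a$ if that edge is present, and otherwise to the first successor of $v$ in a fixed order. Weights are nonnegative, and every directed path of $g_t$ has weight at most 1.

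The *reward* of a round is one minus its loss. Let $G_T(A)$ and $G_T(\pi)$ be the total rewards of a learner $A$ and a policy $\pi$. The regret is $R_T(A,\pi)=G_T(\pi)-G_T(A)$. Learners may be randomized. A learner is *polynomial-time* if its total running time is polynomial in $n,K,T$. A function with positive integer values is *simple* if it is computable in time polynomial in the bit lengths of its argument and value.

Our lower bounds for hidden graphs use a weak adversary. A *$K$-test* is a list of $K$ graphs, possibly with repetitions, and a single weight function that is 1 on one edge and 0 elsewhere. A path *wins* if its loss is 0. The learner receives the whole test in advance, and each $g_t$ is drawn independently and uniformly from the list. The *score* $\operatorname{sc}(\cdot)$ of a learner or policy is the expected fraction of rounds that it wins. Thus
$$\mathbb E[R_T(A,\pi)]=T\,(\operatorname{sc}(\pi)-\operatorname{sc}(A)).$$
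By averaging, some fixed sequence of graphs forces at least this expected regret.

A *strategy* is a deterministic rule that chooses each request from the nodes visited so far in the round. Given the past and its random bits, a learner follows a strategy that is independent of $g_t$. Hence, on every test,
$$\operatorname{sc}(A)\le\max_{\text{strategies }\sigma}\operatorname{sc}(\sigma).\tag{1}$$

## 3 Hidden Graphs

We use two assumptions, both about bounded-error randomized algorithms.

**Assumption H1 (Clique).** There is no constant $e$ such that, for every fixed $h$, the existence of an $h$-clique in an $N$-vertex graph can be decided in time $O(N^e)$.

**Assumption H2 (Exponential Time).** For some $\delta_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta_0M})$.

Assumption H1 is the randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$ in which the algorithm may depend on the parameter. Assumption H2 is equivalent to the randomized Exponential Time Hypothesis [15], and it implies H1 [16].

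**Theorem 1.** *Assume H1. For every polynomial-time learner $A$ and every $d\ge1$ there is a constant $C$ with the following property. For all simple functions $K(n),T(n)\le n^d$, and for infinitely many $n$, there is a $K$-test on $n$ nodes and a policy $\pi$ such that*
$$\operatorname{sc}(\pi)=1,\qquad \operatorname{sc}(A)\le\frac{C\log n}{K}.$$
*In particular, $\mathbb E[R_T(A,\pi)]\ge(1-C\log n/K)\,T$.*

**Theorem 2.** *Assume H2. There is a constant $\delta>0$ with the following property. Let $K,T\le2^{\delta s}$ and $1/\varepsilon\le2^{\sqrt s}$ be simple functions of $s$. Let $A$ be a learner that is given $s$ and has total running time $2^{\delta s}\operatorname{poly}(n)$ for these $K,T$. Then, for infinitely many $s$, there is a $K$-test and a policy $\pi$ such that*
$$\operatorname{sc}(\pi)\ge1-\varepsilon,\qquad \operatorname{sc}(A)\le\frac{s}{\varepsilon K}.$$
*The test has $n\le2^{s^{0.95}}$ nodes, at most 17 nodes per layer, and out-degree at most two.*

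The matching algorithm is shown in Figure 1.

```
Input: s ≤ K. Draw a uniformly random s-element subset I of [K].
Number the graphs by first appearance. Track those with numbers in I.
Let H be the set of tracked graphs seen so far, initially empty.
Keep an exponential weights forecaster for every pair (v,S), S ⊆ H.
for t = 1, ..., T do
    Begin at (start, H). At (v,S), draw a request a from its forecaster,
        observe the next node v', and move to (v', {g ∈ S : g(v,a) = v'}).
    If g_t is tracked and new, add it to H and rebuild all forecasters
        by replaying the updates of rounds 1, ..., t-1.
    If g_t is tracked, give Q_t((v,S), ·) from equation (3) to every
        forecaster (v,S) with g_t ∈ S.
end for
```
Figure 1: Learning on a random subset of the graphs.

**Theorem 3.** *For $1\le s\le K$, the learner $A$ of Figure 1 has total running time $2^s\,T\operatorname{poly}(n,K)$. For every oblivious sequence with at most $K$ distinct graphs and every policy $\pi$,*
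$$\mathbb E[G_T(A)]\ge\frac sK\,G_T(\pi)-O\big(L\sqrt{sT\log n}\big).$$
*In particular, $\mathbb E[R_T(A,\pi)]\le(1-s/K)T+O(L\sqrt{sT\log n})$.*

For any constant $C$, the choice $s=\min\{K,\lceil C\log n\rceil\}$ gives polynomial time. So the fraction $\log n/K$ in Theorem 1 has the right order.

Say that a learner has *ratio* $\rho$ if, for some constant $\gamma>0$, it always guarantees $\mathbb E[G_T(A)]\ge\rho\,G_T(\pi)-\operatorname{poly}(n,K)T^{1-\gamma}$.

**Corollary 4.**

*(i) Assume H1, and let $K(n)$ be simple and polynomially bounded. If $K=O(\log n)$, regret $O(L\sqrt T\log n)$ is achievable in polynomial time. If $K/\log n\to\infty$, then for every simple, polynomially bounded $T(n)$, every polynomial-time learner has worst-case expected regret $(1-o(1))T$ along an infinite sequence of $n$.*

*(ii) Assume H2, and let $K(s)$ be simple with $s\le K\le2^{o(s)}$. Ratio $s/K$ is achievable in time $2^s\operatorname{poly}(n,K,T)$. Ratio $5s/K$ is not achievable in time $2^{\delta s/2}\operatorname{poly}(n,K,T)$.*

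**Remark 5.** Section 4.3 of [1] claims a polynomial-time learner for hidden graphs with regret $\tilde O(LK\sqrt T)$. Taking $K=\lceil\log^2n\rceil$ and $T=n^3$ in Theorem 1 shows that no such learner exists under H1.

The gap in that argument is the identification of the value of a history with the value of its last node. This is valid for policies that depend only on the node, but the policies generated there depend on the history. We do not dispute the regret bound for the exponential-time version of that algorithm. Theorem 3 with $s=K$ gives a replacement with regret $O(L\sqrt{KT\log n})$ and running time $2^K\,T\operatorname{poly}(n,K)$.

**Remark 6.** For superpolynomial budgets we determine the ratio, but the bounds on additive regret do not quite meet. For $s\le K\le2^{\sqrt s}$, Theorem 2 with $1/\varepsilon=\lceil\sqrt{K/s}\rceil$ gives regret at least $(1-3\sqrt{s/K})T$. At a comparable budget, the leading term in Theorem 3 is $(1-\Omega(s/K))T$.

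### 3.1 Proof Sketch

We start from a hard problem whose solutions consist of $k$ labels, one from each of $k$ lists. We build a graph in which a winning path must supply labels that pass many fingerprint checks. If there is a solution, the same $k$ labels pass every check. If there is none, a winning path needs more than $r$ different labels, where $r$ is much larger than $k$.

The $K$ hidden graphs penalize the use of many labels. For Theorem 2, each graph forbids a sparse random set of labels. A path with $k$ labels survives in most graphs, while a path with $r$ labels survives in very few. For Theorem 1, each graph gives every label a random color, and requires labels used from the same list to have the same color. A true solution then survives in every graph.

The learner may adapt to what it sees, so the graphs must disclose little. A surviving walk learns nothing beyond its survival in the first construction, and only $k$ bits in the second. This reduces all adaptive strategies to a union bound over sets of $r$ labels and sets of graphs. The factor $r$ cancels in that bound, leaving a number of winnable graphs that is logarithmic in the number of labels and does not grow with $K$.

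## 4 Announced Graphs

When graphs are announced, the learner can run a separate algorithm for each graph, as noted in [1]. Use Theorem 3 with $K=s=1$ for each copy. If graph $j$ occurs $T_j$ times, the total regret is
$$\sum_jO\big(L\sqrt{T_j\log n}\big)=O\big(L\sqrt{KT\log n}\big).$$
We show that this dependence on $K$ and $T$ is optimal for efficient learners.

**Assumption H3 (Noisy Parity).** Let $z,x_1,x_2,\dots$ be uniform in $\mathbb F_2^m$ and let $e_j\sim\mathrm{Bernoulli}(1/4)$, all independent. No randomized polynomial-time algorithm distinguishes polynomially many pairs $(x_j,\langle z,x_j\rangle+e_j)$ from uniform pairs with non-negligible advantage.

This is the usual decision form of learning parity with noise [17].

**Theorem 7.** *Assume H3. Let $K(m)\le T(m)$ be simple and polynomially bounded. For every polynomial-time learner and all large $m$, some oblivious sequence with at most $K$ announced graphs on $2m+2$ nodes forces expected regret at least $\sqrt{KT}/300$.*

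*Proof.* We use the two-track graph $g(x)$ of [1, Theorem 5]. The walk starts on track 0. At step $i\in[m]$ it may stay on its track, and it may change tracks exactly when $x_i=1$. Its loss is 1 if its final track differs from a label $y$, and 0 otherwise. The policy $\pi_z$ that requests a change exactly when $z_i=1$ ends on track $\langle z,x\rangle$.

Let $B=\lfloor T/K\rfloor$ and $\beta=1/(12\lceil\sqrt B\rceil)$. Given pairs $(x_j,b_j)_{j\le K}$, present each $g(x_j)$ for $B$ rounds. In each of them, independently set $y=b_j$ with probability $1/2+\beta$ and $y=1-b_j$ otherwise. Any remaining rounds repeat the last graph with zero weights.

Suppose that the pairs are uniform. The learner's only information about $b_j$ is then at most $B$ labels. The divergence between $\mathrm{Bernoulli}(1/2+\beta)$ and $\mathrm{Bernoulli}(1/2-\beta)$ is at most $16\beta^2$. By Pinsker's inequality, the two possible laws of these labels are within total variation distance $\beta\sqrt{8B}\le1/4$. So the final track equals $b_j$ with probability at most $5/8$. The expected loss in each of the first $KB$ rounds is therefore at least $1/2-\beta/4$.

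Now let the pairs be noisy parities. Simulating the learner and outputting its loss in a random one of these rounds is a polynomial-time distinguisher. Since $\beta$ is inverse polynomial, H3 implies that the expected average loss is at least $1/2-3\beta/8$ for large $m$. The expected average loss of $\pi_z$ is $1/2-\beta/2$. Thus the expected regret is at least
$$\frac{KB\beta}{8}\ge\frac{K\sqrt B}{192}\ge\frac{\sqrt{KT}}{300}.$$
Fixing the adversary's randomness completes the proof. □

The horizon may be an arbitrarily large power of $m$. Hence, under H3, when $K=\lfloor T^\alpha\rfloor$ for a rational $\alpha\in(0,1]$, the smallest exponent in a polynomial-time regret bound $\operatorname{poly}(n)T^\theta$ is $\theta=(1+\alpha)/2$.

## A Proofs of Theorems 1 and 2

### A.1 A Gap in the Number of Labels

An instance of *$k$-XOR* consists of $k\ge2$ lists $U_1,\dots,U_k$ of vectors in $\mathbb F_2^D$, where $D\ge1$. A solution is a choice of $u_i\in U_i$ with $u_1+\dots+u_k=0$. We call the list entries *labels*. Let $\Lambda$ be the disjoint union of the lists, and let $i(u)$ be the index of the list containing $u$.

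**Lemma 8.** *The following reductions to $k$-XOR take time polynomial in their input size and the stated output bounds.*

*(a) For $h\ge3$, $h$-Clique on $N$ vertices reduces to an instance with $k=\binom h2$, $|\Lambda|\le kN^2$ and $D\le k^2h\lceil\log N\rceil$.*

*(b) For $2\le k\le M$, satisfiability of a 3-CNF with $M$ clauses reduces to an instance with $|\Lambda|\le k\,8^{\lceil M/k\rceil}$ and $D\le3k^2M$.*

*Proof.* For (a), encode $h$ vertices by $h\lceil\log N\rceil$ Boolean variables. For each pair of these vertices, list the assignments that make the pair an edge. For (b), split the clauses evenly into $k$ groups, and list the satisfying assignments of each group to its own variables.

In both cases we seek one partial assignment from each list, such that they agree on shared variables. Create a coordinate for every variable and every pair of lists sharing it. An entry of either list carries its value of the variable in that coordinate. Entries of other lists carry 0. The chosen vectors sum to zero exactly when the assignments agree. □

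Fix an integer $r\ge1$, and let $q$ be the smallest power of two exceeding $Dr^k$. For $u\in\mathbb F_2^D$, let $P_u\in\mathbb F_q[X]$ be the polynomial of degree less than $D$ with coefficient vector $u$. With one Boolean variable $\xi_u$ per label, define
$$\Phi=\bigwedge_{\alpha\in\mathbb F_q}\ \ \bigvee_{\substack{y\in\mathbb F_q^k\\y_1+\dots+y_k=0}}\ \ \bigwedge_{i=1}^k\ \ \bigvee_{\substack{u\in U_i\\P_u(\alpha)=y_i}}\xi_u.$$
This formula has at most $q^k|\Lambda|\le Z_r$ leaves, where
$$Z_r=(2Dr^k)^k|\Lambda|.\tag{2}$$
A set of labels *satisfies* $\Phi$ if setting exactly its variables to true does so.

**Lemma 9.** *The $k$ labels of any solution satisfy $\Phi$. If there is no solution, every set that satisfies $\Phi$ has more than $r$ labels.*

*Proof.* Given a solution and $\alpha$, take $y_i=P_{u_i}(\alpha)$.

Conversely, suppose that $Y$ satisfies $\Phi$ and $|Y|\le r$. Then each $\alpha\in\mathbb F_q$ is a root of $P_{u_1+\dots+u_k}$ for some $u_i\in Y\cap U_i$. There are at most $r^k$ such tuples. If none is a solution, each of these polynomials is nonzero and has fewer than $D$ roots. This contradicts $q>Dr^k$. □

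### A.2 The Graphs

Delete from $\Phi$ every term $y$ that contains an empty disjunction. If some $\alpha$ has no term left, there is no solution. In that case we output $K$ copies of a single losing path, which has score 0 for every strategy. Assume from now on that this does not happen. In particular, all lists are nonempty.

The *base graph* offers the leaves of $\Phi$ from left to right. The walker accepts or declines each leaf, and the graph evaluates $\Phi$ with exactly the accepted leaves set to true. Three bits of memory suffice: the running values of the currently open inner disjunction, inner conjunction and outer disjunction. The evaluation *rejects* when an outer disjunction closes with value false.

Formally, let there be $Z$ leaves.

- For $z\le Z+1$ there is a layer of nodes $(z,f)$, with $f\in\{0,1\}^3$. For $z=1$ we keep only the initial memory value, and this is the start node.
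- For $z\le Z$, node $(z,f)$ has two successors, $(z,f,\text{accept})$ and $(z,f,\text{decline})$.
- Each of these has one successor. It is $(z+1,f')$, where $f'$ is the updated memory, unless the evaluation rejects. In that case it is a *dead* node.
- Every layer except the first and the last has one dead node, and the dead nodes form a chain.
- The nodes $(Z+1,f)$ and the last dead node lead to the finish. The edge from the last dead node has weight 1. All other edges have weight 0.

This graph has $O(Z_r)$ nodes, at most 17 per layer, and out-degree at most two. Since $\Phi$ is monotone, the labels accepted on a winning path satisfy $\Phi$. Given a solution, let $\pi^*$ accept exactly the leaves carrying its labels. This is a policy, and it wins by Lemma 9.

We now modify the base graph at random in two ways. In both, only the unique edge leaving an accept node depends on the randomness. So the bounds also hold for a learner that sees the edges leaving its current node before it moves. Each construction takes time polynomial in $K$ and the stated bound on the number of nodes, with degree independent of $k$.

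**Lemma 10 (Random colors).** *Let $r=\lceil2k+2\log(20K)\rceil$. One can sample a $K$-test with $O(3^kZ_r)$ nodes such that:*

*(a) if there is a solution, some policy wins in every graph;*

*(b) if there is none, then with probability at least $19/20$, every strategy wins in at most $2^{k+1}\log|\Lambda|$ graphs.*

*Proof.* Draw independent uniform bits $\chi_j(u)$ for $j\in[K]$ and $u\in\Lambda$. Extend the memory by a vector $b\in\{0,1,*\}^k$, initially all $*$. In graph $j$, accepting a leaf with label $u\in U_i$ has the following additional effect. If $b_i=*$, it is set to $\chi_j(u)$. If $b_i$ is already set and differs from $\chi_j(u)$, the walk moves to the dead chain.

The policy $\pi^*$ accepts only one label from each list, so it never causes a mismatch. This proves (a).

For (b), let $w=\lceil2\log|\Lambda|\rceil$. Let $E$ be the event that there exist $b\in\{0,1\}^k$, a set $Y$ of $r$ labels and a set $W\subseteq[K]$ of size $w$ with
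$$\chi_j(u)=b_{i(u)}\quad\text{for all }j\in W,\ u\in Y.$$
Since $|\Lambda|\le2^{w/2}$ and $w\ge1$,
$$\mathbb P(E)\le2^k|\Lambda|^rK^w2^{-rw}\le2^k\big(K2^{-r/2}\big)^w\le\frac1{20}.$$

Suppose that $E$ fails, and fix any strategy. A winning path accepts a label from every list, so its final $b$ lies in $\{0,1\}^k$. Group the graphs in which the strategy wins by this final value.

Within one group the paths are identical. Indeed, if two of them agree up to some node, the strategy makes the same request in both. Neither walk moves to the dead chain. Any coordinate of $b$ set at this step receives its final value, which is the same in both. So the next nodes agree too.

By Lemma 9, this common path accepts more than $r$ labels. Each such label $u$ has color $b_{i(u)}$ in every graph of the group. As $E$ fails, the group has at most $w-1\le2\log|\Lambda|$ members. There are at most $2^k$ groups. □

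**Lemma 11 (Random deletions).** *Let $0<\varepsilon\le1$, $p=\varepsilon/(10k)$ and $r=\lceil2\ln(20K)/p\rceil$. One can sample a $K$-test on the nodes of the base graph, with out-degree at most two, such that:*

*(a) if there is a solution, then with probability at least $9/10$, some policy has score at least $1-\varepsilon$;*

*(b) if there is none, then with probability at least $19/20$, every strategy wins in at most $20k\ln|\Lambda|/\varepsilon$ graphs.*

*Proof.* Each graph forbids each label independently with probability $p$. Accepting a forbidden label moves the walk to the dead chain.

The policy $\pi^*$ loses in a given graph with probability at most $kp=\varepsilon/10$. Markov's inequality gives (a).

For (b), let $w=\lceil2\ln|\Lambda|/p\rceil$. The probability that some $r$ labels are all permitted in each of some $w$ graphs is at most
$$|\Lambda|^rK^we^{-prw}\le\big(Ke^{-pr/2}\big)^w\le\frac1{20}.$$
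Suppose that this does not occur. Until it reaches the dead chain, a walk follows the base graph. So any strategy takes the same path in all graphs in which it wins. That path accepts more than $r$ labels, and they are permitted in each of these graphs. Hence there are at most $w-1\le2\ln|\Lambda|/p$ such graphs. □

### A.3 Proof of Theorem 1

By Hoeffding's inequality, $O(K^2)$ independent simulations of $A$ estimate its score within $1/(4K)$ with probability at least $9/10$. For $K,T\le n^d$, constructing a test of size bound $n$ and running these simulations takes time $O(n^e)$, where $e$ depends only on $A$ and $d$.

By H1, choose $h\ge3$ such that $h$-Clique has no $O(N^{3e})$ algorithm. Set $k=\binom h2$ and $C=2^{k+2}$.

Suppose that the conclusion fails for some simple $K,T\le n^d$. Then, for all large $n$, we have $\operatorname{sc}(A)>C\log n/K$ on every $K$-test with $n$ nodes that admits a policy of score 1.

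Given an $N$-vertex graph, let $n=N^3$, and apply Lemmas 8(a) and 10 with $K=K(n)$. Here $k$ and $d$ are constants, so $D$ and $r$ are $O(\log N)$. By (2), the test has $N^2(\log N)^{O(1)}\le n$ nodes for large $N$. Pad it to exactly $n$ nodes with a forced initial path. For large $N$ we also have $|\Lambda|\le n$.

If there is an $h$-clique, then $\operatorname{sc}(A)>C\log n/K$. If there is none, Lemma 10 and (1) give $\operatorname{sc}(A)\le C\log n/(2K)$ with probability at least $19/20$. These thresholds differ by at least $1/K$, so the estimate separates the two cases with probability greater than $2/3$. This decides $h$-Clique in time $O(N^{3e})$, a contradiction. □

### A.4 Proof of Theorem 2

Suppose that the conclusion fails for all large $s$. Given a 3-CNF with $M$ clauses, set $s=120M$ and $k=\lceil M^{1/5}\rceil$. Apply Lemmas 8(b) and 11 with $K=K(s)$ and $\varepsilon=\varepsilon(s)$.

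The bounds on $K$ and $1/\varepsilon$ give $\log r=O(\sqrt M)$. By (2),
$$\log n=O\big(k\log D+k^2\log r+\log|\Lambda|\big)=O(M^{0.9}).$$
Hence $n\le2^{s^{0.95}}$ for large $M$. Also, for large $M$,
$$k\ln|\Lambda|\le k\ln k+(M+k)\ln8\le3M.$$

If the formula is satisfiable, then with probability at least $9/10$ some policy has score at least $1-\varepsilon$. By our supposition, $\operatorname{sc}(A)>s/(\varepsilon K)$ in that event. If the formula is unsatisfiable, then Lemma 11 and (1) give, with probability at least $19/20$,
$$\operatorname{sc}(A)\le\frac{60M}{\varepsilon K}=\frac{s}{2\varepsilon K}.$$
The thresholds differ by at least $1/K$, so $O(K^2)$ simulations decide satisfiability with probability greater than $2/3$.

The total time is $2^{O(\delta M)+o(M)}$, where the constant in $O(\delta M)$ is absolute. If $\delta$ is a small enough multiple of $\delta_0$, this contradicts H2. □

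## B Proofs of Theorem 3 and Corollary 4

### B.1 Proof of Theorem 3

We use exponential weights with a decreasing learning rate. With at most $n$ actions and losses in $[0,1]$, its regret after any number $m$ of updates is at most $2\sqrt{m\ln n}$ [18, Theorem 2.3].

Fix $I$. Suppose first that the learner knows the set $H$ of all tracked graphs that will occur, and uses it from the first round. Let $p_t(x)$ be the distribution of the forecaster at $x=(v,S)$ in round $t$. For $g_t\in S$ and a request $a$, put
$$v'=g_t(v,a),\qquad x'=\big(v',\{g\in S:g(v,a)=v'\}\big).$$
Define, backward over the layers,
$$Q_t(x,a)=c_t(v,v')+V_t(x'),\qquad V_t(x)=\langle p_t(x),Q_t(x,\cdot)\rangle,\tag{3}$$
with $V_t=0$ at the finish. These values lie in $[0,1]$ and do not depend on the learner's sampled moves. In a tracked round, its expected loss is $V_t(\text{start},H)$.

**Tracked rounds.** Let $x_l=(v_l,S_l)$ be the pairs visited by $\pi$ in $g_t\in H$. By (3), the expected regret in this round equals the telescoping sum
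$$\sum_{l=0}^{L-1}\big(V_t(x_l)-Q_t(x_l,\pi(v_l))\big).$$

Let $\mathcal X_l$ be the set of pairs in layer $l$ that $\pi$ reaches in some graph of $H$. The second component of such a pair consists of exactly those graphs in which $\pi$ takes the same first $l$ steps. These sets therefore partition $H$, and $\pi$ reaches $(v,S)\in\mathcal X_l$ in $g_t$ if and only if $g_t\in S$.

Let $T_S$ be the number of rounds with $g_t\in S$. The expected regret over all tracked rounds is
$$\sum_{l=0}^{L-1}\ \sum_{x=(v,S)\in\mathcal X_l}\ \sum_{t:\,g_t\in S}\big(V_t(x)-Q_t(x,\pi(v))\big)\le\sum_{l=0}^{L-1}\ \sum_{(v,S)\in\mathcal X_l}2\sqrt{T_S\ln n}\le2L\sqrt{sT\ln n}.$$
The first inequality holds because each innermost sum is the regret of one forecaster over all its updates. The second follows from Cauchy–Schwarz and $|\mathcal X_l|\le s$.

**Other rounds.** Rewards in untracked rounds are nonnegative. Since the adversary is oblivious, each round is tracked with probability $s/K$. Averaging over $I$ gives the stated bound on the reward.

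**Unknown $H$.** Let $H_t$ be the set of tracked graphs seen before round $t$. Compare the algorithm that uses $H$ with the one that uses $H_t$. Every update before round $t$ comes from a graph in $H_t$, and the transition rule for $S$ commutes with intersection with $H_t$.

By induction over rounds, and backward over layers within a round, forecaster $(v,S)$ of the first algorithm receives the same vectors as forecaster $(v,S\cap H_t)$ of the second. The two algorithms therefore act identically in round $t$. The second is the one implemented in Figure 1.

**Running time.** There are at most $n2^s$ pairs, and the history is replayed at most $s$ times. This gives the stated time. Computing the probabilities and the values in (3) to $O(\log(nT))$ bits changes the regret bound by $O(1)$. □

### B.2 Proof of Corollary 4

Part (i) follows from Theorem 3 with $s=K$ and from Theorem 1. The upper bound in (ii) is Theorem 3.

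Suppose that a learner has ratio $5s/K$ and running time $2^{\delta s/2}\operatorname{poly}(n,K,T)$. Take $T=2^{\lfloor\delta's\rfloor}$, with a rational $\delta'\in(0,\delta)$ small enough that this time is at most $2^{\delta s}\operatorname{poly}(n)$ for large $s$. Theorem 2 with $\varepsilon=1/2$ gives, for infinitely many $s$, a test with $\operatorname{sc}(\pi)\ge1/2$ and $\operatorname{sc}(A)\le2s/K$. Since $n,K\le2^{o(s)}$, the ratio guarantee gives
$$\operatorname{sc}(A)\ge\frac{5s}{2K}-\operatorname{poly}(n,K)\,T^{-\gamma}>\frac{2s}{K}$$
for large $s$, a contradiction. □
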